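# Explore-Exploit in Top-N Recommendation with Correlated Clicks via Spanning Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much faster does a recommender learn when it shows a longer list? All clicks on a list come from one user, so the slots are not independent experiments. We study lists of $b$ distinct items from a fixed catalog of size $n$. Users are i.i.d., carry no observed context, and scan from the top to an independent random depth with known law. The joint law of their tastes is unknown. We propose the TWINRANK algorithm, which finds items on which users rarely disagree and compares them within one list. Over $T\ge d$ rounds its regret is

$$\tilde O\Big(\sqrt{T\,\big(d\min\{b,\,1+\sqrt{d\tau/T}\}+b\tau+b^2\big)}\Big).$$

Here $d$ is the effective dimension of a kernel for the mean click rates, and $\tau\le d$ is an unknown spanning tree weight that measures disagreement. For the identity kernel, $n\ge256b$, $\tau\ge2$ and position effects bounded below, we prove a minimax lower bound that matches up to logarithmic factors. When $\tau$ is small, the minimax *total* regret thus stays flat, up to such factors, over a polynomially long range of list sizes.

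**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; I.2.6 [Learning]

**Keywords:** Recommender systems; Correlated clicks; Kernel methods; Minimax regret

## 1. INTRODUCTION

A recommender that shows $b$ items receives $b$ responses per visit. Vanchinathan, Nikolic, De Bona and Krause [22] observed that this can speed up learning, although there are exponentially many lists. Without contexts, or with finitely many, a variant of their CGPRANK algorithm has regret per slot decaying like $1/\sqrt{Tb}$ for $b=O(\log T)$. This is the rate of $Tb$ independent observations.

However, the responses come from a single person, which has two opposite effects. They may repeat one another, so that a long list says little more than a short one. They may also cancel one another's noise: if users nearly always like both of two books or neither, the difference between the two click rates is cheap to measure. Exploiting this is hard for three reasons: (1) the learner does not know which items are alike; (2) a comparison occupies two slots, and good items may leave only one free; (3) a kernel estimate combines many observations, whose errors can now add up coherently.

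In this work, we determine the resulting speed-up for i.i.d. users without observed contexts, under a top-down scan model with known position effects. Call the probability that a user likes exactly one of two items their *distance*. The relevant parameter is the weight $\tau$ of a minimum spanning tree for this distance. Theorem 1 bounds the regret of TWINRANK for every kernel and every profile of position effects. Theorem 2 matches it for the identity kernel, under the conditions in the abstract. Theorem 3 shows that the spanning tree term is needed, at large horizons, in every individual metric whose spanning tree is heavy enough.

These results have three consequences for $T\ge d$, up to logarithmic factors and with position effects bounded below.

* The per-slot rate $\sqrt{d/(Tb)}$ holds under *arbitrary* correlation between a user's tastes, for all $b\le d$.
* It can be far from optimal. With the identity kernel, $\tau\le\sqrt n$ and $T\ge n^{3/2}$, a list of $\sqrt n$ items has total regret $\sqrt{nT}$, the same as a single slot.
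* Having to learn the distances costs a term $(d^3\tau T)^{1/4}$, capped by $\sqrt{dbT}$. This cost is unavoidable in the setting of Theorem 2.

## 2. RELATED WORK

**Bandits for lists:** Without structure, the minimax regret of choosing $b$ out of $n$ items is of order $\sqrt{nbT}$ [3, 12]. CGPRANK [22] shares feedback through a kernel, building on [19]. With linear features, regret proportional to $\sqrt b$ is known when the noise is conditionally centered slot by slot [20]. RecurRank [13] allows dependent clicks and unknown position effects, and has regret $\tilde O(b\sqrt{dT})$. In our model, where position effects are known, Theorem 1 improves this to $\tilde O(\sqrt{(d+b)bT})$, and further when $\tau\ll d$.

**Correlated feedback:** Our distance appears in the Lipschitz correlation condition of Slivkins, Radlinski and Gollapudi [18], who assume a known metric and maximize the probability of at least one click. Covariance-adaptive semi-bandit algorithms [7, 15] sharpen confidence regions for the reward of a set. Saad, Blanchard and Verzelen [17] use unknown variances of differences to identify a single best arm.

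**Paired comparisons:** Cancelling shared noise is a classical idea in simulation [14] and in multi-point bandits [1]. Adding up differences along a given graph is studied in [8], and known similarity hierarchies are exploited in [4, 9]. These works compete with a single action or policy. We compete with a ranking of distinct items, learn the geometry, and pay for every slot used in a comparison.

**Techniques:** We borrow the "click over skip above" statistic and order swapping from [11, 16], repeated matching from [6], and ridge leverage sampling from [2].

## 3. PROBLEM STATEMENT

The catalog $\mathcal S$ has $n\ge b$ items. In round $t=1,\dots,T$, the learner shows a list $[s_t^{[1]},\dots,s_t^{[b]}]$ of distinct items. The user has a taste $Y_t\in\{0,1\}^{\mathcal S}$ and an independent depth $D_t$, and the pairs $(Y_t,D_t)$ are i.i.d. The learner sees only the clicks

$$y_t^{[i]}=Y_t(s_t^{[i]})\,\mathbf 1\{D_t\ge i\}.$$

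The position effects $p(i)=\Pr(D_t\ge i)$ are known, with $p(1)=1$ and $p(b)>0$. Let $P=\sum_{i\le b} p(i)$. The law of $Y_t$, called the *population*, is unknown. With relevance $r(s)=\mathbb E\,Y_t(s)$, the click rate in slot $i$ is $p(i)r(s)$, as in [22]. If $r_{(i)}$ is the $i$-th largest relevance, the regret is

$$R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^b p(i)\big(r_{(i)}-r(s_t^{[i]})\big).$$

**Kernel.** We are given a kernel $\kappa(s,s')=\langle\phi(s),\phi(s')\rangle$ with $\phi(s)\in\mathbb R^n$ and $\kappa(s,s)\le1$, and a bound $\|r\|_\kappa\le M$. Let $\lambda=1/(M^2P^2T)$. For nonempty $U\subseteq\mathcal S$, let $\Sigma_U=|U|^{-1}\sum_{s\in U}\phi(s)\phi(s)^\top$. The *effective dimension* $d$ is any known positive integer with

$$\operatorname{tr}\,\Sigma_U(\Sigma_U+\lambda I)^{-1}\le d\quad\text{for all }U.$$

The rank of $\kappa$ is a valid choice. The identity kernel, with $M=\sqrt n$ and $d=n$, imposes no assumption on $r$.

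Another valid choice is $\lceil2\gamma_N\rceil$, where $N=\lceil1/\lambda\rceil$ and the information gain $\gamma_N$ is the maximum of $\ln\det(I+\mathbf K)$ over sequences of $N$ items. To see this, draw the items uniformly from $U$ and write $\ln\det(I+\mathbf K)=\sum_j\ln(1+\phi_j^\top V_j^{-1}\phi_j)$ with $V_j=I+\sum_{i<j}\phi_i\phi_i^\top$. Since $\ln(1+x)\ge x/2$ on $[0,1]$ and the matrix inverse is convex, each term has mean at least $\frac12\operatorname{tr}\Sigma_U(I+N\Sigma_U)^{-1}$.

**Disagreement.** Define the pseudometric $\rho(s,s')=\Pr(Y_t(s)\ne Y_t(s'))$. Let $\mathrm{MST}(C)$ be the weight of a minimum spanning tree of $C$, and put

$$\tau=1+\max_{|C|\le d}\mathrm{MST}(C).$$

Then $\tau\le d$. Shortcutting a tour of a spanning tree also gives $\tau\le1+2\,\mathrm{MST}(\mathcal S)$. The learner knows neither $\rho$ nor $\tau$.

Throughout, $\Lambda=3\ln(2nT)$, and $\tilde O$ hides absolute constants and a fixed power of $\Lambda$.

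## 4. TWINRANK APPROACH AND ANALYSIS

The algorithm has to meet four challenges:

1. A missing click may mean that the user stopped scanning (Section 4.1).
2. Searching all pairs for similar items is too expensive (Section 4.2).
3. Kernel estimates need valid error bars under unknown correlation (Section 4.3).
4. Experiments may only use slots in which they cause little regret (Section 4.4).

The first three are handled by a subroutine called a *thread*. Its task is to estimate $r$ within $\varepsilon\le1/8$ on a given pool of items. It has parameters $k$, $1/u$ and $g$, all powers of two, where $g$ is a guess of the tree weight. It is granted certain rounds, each chosen before the user responds. In each of them it controls $k$ consecutive slots with position effects at least $u$. Its *cost* is $ku$ times the number of rounds it uses.

### 4.1 Comparing items across positions

All our confidence statements come from one inequality, whose proof follows [5].

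LEMMA 1. *Fix $\eta>0$. Let $X_1,\dots,X_T$ be adapted, with conditional means $\mu_t$ and $|X_t|\le1/(2\eta)$. With probability at least $1-2e^{-\Lambda}$,*

$$\Big|\sum_t(X_t-\mu_t)\Big|\le\eta\sum_tX_t^2+\Lambda/\eta.$$

PROOF. We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Hence $\exp\sum_t(\pm\eta(X_t-\mu_t)-\eta^2X_t^2)$ has mean at most one. Apply Markov's inequality. ∎

We apply the lemma conditionally on the history at the first round of a sum, with $X_t=0$ in rounds that do not belong to it. The *good event* is that all applications made in Sections 4.1–4.4 hold.

An *experiment with exposure $N$* takes a sequence of at most $k$ items. It shows them in order for $N/u$ rounds, and in reverse order for another $N/u$ rounds. If $s$ is in slot $j$ and $s'$ is in slot $j'<j$, then

$$\mathbb E\big[y^{[j]}(1-y^{[j']})/p(j)\big]=\Pr(Y(s)=1,\,Y(s')=0),$$

because a user who reaches slot $j$ has seen slot $j'$.

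A *probe* $e$ is an ordered pair or a single item. For $e=(s,s')$, let $z_{t,e}$ be $u/N$ times the statistic above for whichever item is lower, with a plus sign if this is $s$ and a minus sign otherwise. Put $r_e=r(s)-r(s')$ and $\rho_e=\rho(s,s')$. For a single item $e=s$ in slot $j$, put $z_{t,e}=u\,y_t^{[j]}/(2Np(j))$ and $r_e=\rho_e=r(s)$.

In both cases $|z_{t,e}|\le1/N$. Over the experiment, the conditional means of $z_{t,e}$ sum to $r_e$, and those of $|z_{t,e}|$ sum to $\rho_e$. Let $\hat\rho_e=\sum_t|z_{t,e}|$. Lemma 1 with $\eta=N/2$ gives, for every probe of every completed experiment,

$$\hat\rho_e\le2\rho_e+4\Lambda/N,\qquad\rho_e\le\tfrac32\hat\rho_e+2\Lambda/N.\tag{1}$$

### 4.2 Discovering similar items

Let $m=d\lceil32\ln(4n)\rceil$ and $\bar\tau=(m/d)\tau$. Any set of at most $m$ items has a spanning tree of weight at most $\bar\tau-1$: split it into at most $m/d$ parts of size at most $d$ and join their trees. So if $j\le m$ items are pairwise more than $\delta\le1$ apart, then $(j-1)\delta\le\bar\tau-1$, and

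$$j\le\bar\tau/\delta.\tag{2}$$

Close pairs can therefore be found inside small groups. Closer pairs are harder to find but cheaper to compare. The two costs balance at the scale

$$\delta_0=\min\big\{1,\ \max\{\varepsilon,(g\varepsilon^2/k)^{1/3}\}\big\}\ \text{ if }k\ge2,\qquad\delta_0=1\ \text{ if }k=1.$$

Given a set $C$ with $|C|\le m$, the thread builds *layers* of disjoint probes. An empty $C$ has no layers. Otherwise it starts from $B=C$ and repeats the following steps.

1. Put $\delta=\max\{\delta_0,2g/|B|\}$. If $\delta\ge1$, the single items of $B$ form the last layer, which has *scale* $1$.
2. Otherwise let $q=\lceil2g/\delta\rceil\le|B|$, and split $B$ into groups with sizes in $[q,2q)$.
3. Write the groups one after another and cut this sequence into blocks of $k/2$ items. For any two blocks, possibly equal, that meet a common group, run an experiment on their union with exposure $\lceil4\Lambda/\delta\rceil$.
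4. In each group, take a maximal matching among the pairs whose first estimate satisfies $\hat\rho_e\le3\delta$. Abort if there are fewer than $|B|/4$ matched pairs in total. Otherwise these pairs form a layer of scale $\delta$, and the first item of each pair leaves $B$.

There are at most $1+\log_{4/3}n\le2\Lambda$ layers. Starting from $c\in C$, pass from each removed item to its partner until the last layer is reached. This gives a set $\mathrm{path}(c)$, with at most one probe per layer, such that

$$r(c)=\sum_{e\in\mathrm{path}(c)}r_e.\tag{3}$$

LEMMA 2. *Let $\bar\tau\le g<2\bar\tau$. On the good event the construction does not abort, and its cost is $\tilde O((d\delta_0+\tau+k)/\varepsilon^2)$. A layer $E$ of scale $\delta$ has $\rho_e\le5\delta$ for all $e\in E$, and $|E|\delta\le m\delta_0+2g$.*

PROOF. By (1), a pair within a group passes the test of Step 4 if $\rho_e\le\delta$, and a pair that passes has $\rho_e\le5\delta$. The unmatched items of a group are thus pairwise more than $\delta$ apart. By (2) they number at most $g/\delta\le q/2$, so at least half of $B$ is matched. Step 1 gives $|B|\delta\le m\delta_0+2g$ for every layer, including the last with its scale $1$.

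Step 3 runs $O((1+|B|/k)(1+q/k))$ experiments, each of cost $\tilde O(k/\delta)$. As $q\le\min\{|B|,3g/\delta\}$, their total cost is

$$\tilde O\Big(\frac{k+|B|}{\delta}+\frac{|B|g}{k\delta^2}\Big)=\tilde O\Big(\frac{(k+|B|)\,\delta}{\varepsilon^2}\Big).$$

The last step uses $\delta\ge\varepsilon$ and $\delta^3\ge g\varepsilon^2/k$. Sum over the layers. ∎

### 4.3 Sharing correlated feedback via kernels

Under correlation, a kernel estimate may amplify errors at particular items. Its error *averaged over items* can still be controlled. We therefore certify a constant fraction of the items from the data, and repeat on the rest. Write $\operatorname{avg}$ for the average over $s\in U$, where $U$ is the set of items not yet certified.

LEMMA 3. *One can compute a core $C\subseteq U$ with $|C|\le m$, weights $w_c\ge0$ with $\sum_cw_c\le4$, and coefficients $a_{sc}$ such that, with $\xi_s=\phi(s)-\sum_ca_{sc}\phi(c)$,*

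$$\operatorname{avg}\Big(\sum_ca_{sc}x_c\Big)^2\le2\sum_cw_cx_c^2\ \text{ for all }x\in\mathbb R^C,\qquad\operatorname{avg}\|\xi_s\|^2\le2\lambda d.$$

PROOF. Let $G=\Sigma_U+\lambda I$ and $\ell_s=\phi(s)^\top G^{-1}\phi(s)/|U|$, so that $\sum_s\ell_s\le d$. Let $h=8\ln(4n)$. Keep each $s$ independently with probability $\pi_s=\min\{1,h\ell_s\}$, and give it weight $w_s=1/(|U|\pi_s)$. The matrix $W=\lambda I+\sum_{c\in C}w_c\phi(c)\phi(c)^\top$ has mean $G$.

We use the matrix Chernoff bound [21]. If independent positive semidefinite $n\times n$ matrices have norm at most $1/h$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $ne^{-h/8}$. This applies to $G^{-1/2}WG^{-1/2}$ after its deterministic part is split into small pieces. So $W\succeq G/2$ with probability at least $3/4$. By Markov's inequality, each of $|C|>4hd$ and $\sum_cw_c>4$ has probability at most $1/4$. Resample until all three requirements hold.

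Set $a_{sc}=w_c\phi(c)^\top W^{-1}\phi(s)$. With $v=\sum_cw_cx_c\phi(c)$, the first average equals

$$v^\top W^{-1}\Sigma_UW^{-1}v\le2v^\top W^{-1}v\le2\sum_cw_cx_c^2.$$

Also $\xi_s=\lambda W^{-1}\phi(s)$, so the second average is at most $\lambda\operatorname{tr}W^{-1}\Sigma_U\le2\lambda d$. ∎

A *pass* computes such a core and builds its layers. Let $F_e(s)$ be the sum of $a_{sc}$ over all $c$ with $e\in\mathrm{path}(c)$, and let $w_e$ be the sum of $w_c$ over the same $c$. For a layer $E$ and $z\in\mathbb R^E$, apply Lemma 3 with $x_c=z_e$ if $\mathrm{path}(c)$ contains $e\in E$, and $x_c=0$ if it misses $E$. This gives

$$\operatorname{avg}\Big(\sum_{e\in E}F_e(s)z_e\Big)^2\le2\sum_{e\in E}w_ez_e^2,\qquad\sum_{e\in E}w_e\le4.\tag{4}$$

In particular, the vector $F^E(s)=(F_e(s))_{e\in E}$ satisfies $\operatorname{avg}\|F^E(s)\|^2\le8$.

**Batches.** Let $k_E=\min\{\lceil k/2\rceil,|E|\}$ and $\chi_E=1+k_E/\sqrt{|E|}$. Shuffle $E$ uniformly and cut it into batches of $k_E$ probes, the last possibly smaller. Let $L_E(s)$ be the largest sum of $|F_e(s)|$ over a batch.

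Each batch sum has mean at most $k_E\|F^E(s)\|/\sqrt{|E|}$. A batch of size $j$ is a sample without replacement, so its sum has variance at most $j\|F^E(s)\|^2/|E|$. These variances add up to at most $\|F^E(s)\|^2$. Hence $\mathbb E\,L_E(s)\le\chi_E\|F^E(s)\|$ and $\mathbb E\operatorname{avg}L_E(s)\le3\chi_E$. We reshuffle until

$$\operatorname{avg}L_E(s)\le6\chi_E.\tag{5}$$

**Estimates.** Once all layers and batches are fixed, run one experiment on each batch. For a layer $E$ of scale $\delta_E$, use exposure

$$N_E=\big\lceil2^{14}\Lambda^2\big(\delta_E/\varepsilon^2+\chi_E/\varepsilon\big)\big\rceil.$$

Let $X_t(s)=\sum_eF_e(s)z_{t,e}$, summed over the batch shown in round $t$, and let $\hat r(s)=\sum_tX_t(s)$. Item $s$ is *certified* if

* (a) $M\|\xi_s\|\le\varepsilon/2$;
* (b) $L_E(s)/N_E\le\varepsilon/(8\Lambda)$ for every layer $E$;
* (c) $\sum_tX_t(s)^2\le\varepsilon^2/(16\Lambda)$.

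Certified items keep their estimates and leave $U$. The thread aborts if a pass certifies less than a quarter of $U$. It *finishes* when $U$, initially the whole pool, is empty.

LEMMA 4. *On the good event, every item certified by any thread has $|\hat r(s)-r(s)|\le\varepsilon$. A thread with $\bar\tau\le g<2\bar\tau$ never aborts, and until it finishes its cost is*

$$\tilde O\Big(\frac{d\delta_0+\tau+k}{\varepsilon^2}+\frac{k\sqrt d}{\varepsilon}\Big).\tag{6}$$

PROOF. By (3), the conditional means of $X_t(s)$ sum to $\sum_ca_{sc}r(c)$. By (a), this is within $\varepsilon/2$ of $r(s)$. Condition (b) is decided before the batches are shown, and it ensures $|X_t(s)|\le\varepsilon/(8\Lambda)$ for all possible clicks. We apply Lemma 1 with $\eta=4\Lambda/\varepsilon$ to every $s$ satisfying (b). Under (c), the deviation is at most $\varepsilon/4+\varepsilon/4$.

Now let $\bar\tau\le g<2\bar\tau$. Threads will only be run with $\varepsilon\ge\varepsilon_{\min}:=6\sqrt{d/T}/P$. We bound the fraction of $U$ failing each condition by Markov's inequality.

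For (a), Lemma 3 gives a fraction of at most $8M^2\lambda d/\varepsilon^2<1/4$. For (b), inequality (5) gives at most $\sum_E48\Lambda\chi_E/(\varepsilon N_E)\le96/2^{14}$. For (c), Lemma 2 and (1) give $\sum_tz_{t,e}^2\le\hat\rho_e/N_E\le11\delta_E/N_E$. Applying (4) in each round,

$$\operatorname{avg}\sum_tX_t(s)^2\le\sum_E\frac{88\,\delta_E}{N_E}\le\frac{176\,\varepsilon^2}{2^{14}\Lambda}<\frac14\cdot\frac{\varepsilon^2}{16\Lambda}.$$

Each pass therefore certifies at least a quarter of $U$, and there are at most $2\Lambda$ passes.

Measuring a layer costs $O((|E|+k)N_E)$. Since $\delta_E\ge\varepsilon$ and $(|E|+k)k_E\le2k|E|$, this is

$$\tilde O\big((|E|+k)\delta_E/\varepsilon^2+k\sqrt{|E|}/\varepsilon\big).$$

Together with Lemma 2, this gives (6). ∎

### 4.4 Explore-exploit in list selection

TWINRANK keeps a small set $H$ of individually *tracked* items and a *pool* $A$ of nearly tied items. All pool items share one optimistic index $\theta$.

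For a tracked item $s$, let $N_s$ be the sum of the position effects at which it has been shown since it entered $H$. Let $S_s$ be its number of clicks in those rounds. Its index is

$$I(s)=\min\{1,\ S_s/N_s+6\Lambda/\sqrt{N_s}\},$$

or $1$ if $N_s<1$. Apply Lemma 1 to its clicks, for every end time and every $1/\eta\in\{2,\dots,T+1\}$. The choice $\eta=1/2$ gives $S_s\le2N_s+4\Lambda$. For $N_s\ge1$, the choice $1/\eta=\lceil\sqrt{N_s}\rceil+1$ then gives $|S_s-r(s)N_s|\le6\Lambda\sqrt{N_s}$. Hence

$$0\le I(s)-r(s)\le12\Lambda/\sqrt{\max\{1,N_s\}}.\tag{7}$$

Tracked items with index above $\theta$ take the top slots. The remaining slots $i,\dots,b$ are *open*, and their weight is $\omega=\sum_{j\ge i}p(j)$.

If $\omega\ge1/T$, the round has a *type* $(k,u)$. Here $k\le b-i+1$ is a power of two maximizing $k\,p(i+k-1)$, and $u$ is $p(i+k-1)$ rounded down to a power of two. Grouping the open slots dyadically gives

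$$ku\le\omega\le2(1+\log_2b)\,ku.\tag{8}$$

In particular, there are $O(\Lambda^2)$ types.

---
**Algorithm 1** The TWINRANK algorithm

**Input:** $\kappa,M,d,p,T$. Set $H=\emptyset$, $A=\mathcal S$, $\theta=1$, $\varepsilon=1/8$. Repeat the following *phase*.

1. If $A\ne\emptyset$ and $\varepsilon\ge\varepsilon_{\min}$, start a thread on $A$ for each type $(k,u)$ and each power of two $g\in[1,2m]$.
2. In each round, until some thread finishes:
   * Fill the top slots with the tracked items having $I(s)>\theta$, by decreasing index.
   * If the round has a type, give the first $k$ open slots to the next thread of that type, in cyclic order. Aborted threads leave their turns unused.
   * Fill all unused open slots with further pool items.
3. Take the estimates of the finished thread and stop all threads. Move the $b$ items with the largest estimates to $H$. Let $v$ be the smallest of these $b$ estimates.
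4. Discard the pool items with $\hat r(s)<v-2\varepsilon$. Set $\theta=v+\varepsilon$ and halve $\varepsilon$.
5. If $|A|<b$, move all of $A$ to $H$ and set $\theta=-\infty$.

---

The expected running time is polynomial in $n$ and $T$.

### 4.5 Regret analysis of TWINRANK

THEOREM 1. *In the model of Section 3, let $T\ge d$ and $b_0=1+\sqrt{d\tau/T}$. Then* TWINRANK *satisfies*

$$R_T=\tilde O\Big(\sqrt{T\big(d\min\{P,b_0\}+P\tau+Pb\big)}+b\sqrt d\Big).$$

*If the learner is given a pseudometric $\bar\rho$ with $\rho\le\bar\rho\le1$, a variant achieves this bound with $b_0$ replaced by $1$ and $\tau$ computed from $\bar\rho$.*

Since $P\le b$ and $d\le T$, this implies the bound in the abstract.

PROOF. Index experiments and estimates by their first round. Lemma 1 is applied at most $Tn^2$ times for (1), $Tn$ times in Lemma 4, and $nT^2$ times for (7). The good event thus fails with probability at most $1/(nT)$, which contributes at most $1$ to the regret. Assume that it holds.

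*Invariants.* In every phase,

$$\theta-8\varepsilon\le r(s)\le\theta\qquad\text{for all }s\in A.\tag{9}$$

This holds initially. By Lemma 4, an item that stays in the pool in Step 4 has relevance in $[v-3\varepsilon,v+\varepsilon]$, which is (9) once $\varepsilon$ is halved. A discarded item is worse than the $b$ items just moved to $H$. So $H\cup A$ always contains an optimal list.

The pool is empty or has at least $b$ items. Hence slot $i$ holds an item with the $i$-th largest index in $H\cup A$. All indices are optimistic, so that index is at least $r_{(i)}$. The regret of the slot is therefore at most $p(i)$ times the gap between its item's index and relevance.

*Tracked items.* There are $O(\Lambda)$ phases, so $|H|=O(b\Lambda)$. By (7), item $s$ contributes $O(\Lambda\sqrt{N_s})$ in total, with $N_s$ at its final value. Since $\sum_sN_s\le PT$, the tracked items contribute $\tilde O(\sqrt{bPT})$.

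*Open slots.* By (9), these contribute at most $8\varepsilon\omega$ per round. Rounds with $\omega<1/T$ contribute at most $1$ in total. A final phase with $\varepsilon<\varepsilon_{\min}$ contributes at most $48\sqrt{dT}$.

Fix any other phase and a type $(k,u)$. One of the $O(\Lambda)$ threads of this type has $\bar\tau\le g<2\bar\tau$, and it receives its share of the rounds. So $ku$ times the number of rounds of this type obeys (6). It is also at most $kuT$. By (8), these rounds contribute

$$\tilde O\Big(\min\Big\{\varepsilon kuT,\ \frac{d\delta_0+\tau+k}{\varepsilon}\Big\}+k\sqrt d\Big).$$

As $ku\le P$ and $k\le b$, we have $\min\{\varepsilon kuT,(\tau+k)/\varepsilon\}\le\sqrt{(\tau+b)PT}$.

It remains to bound $x=\min\{\varepsilon kuT,d\delta_0/\varepsilon\}$. Since $\delta_0\le1$, we always have $x\le\sqrt{dkuT}\le\sqrt{dPT}$. For $k=1$, this also gives $x\le\sqrt{dT}$. For $k\ge2$, the definition of $\delta_0$ gives

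$$x\le d+\min\Big\{\varepsilon kT,\ d\Big(\frac g{\varepsilon k}\Big)^{1/3}\Big\}\le d+(d^3gT)^{1/4}=\tilde O\big(\sqrt{db_0T}\big).$$

Summing over phases and types proves the first claim.

If $\bar\rho$ is given, omit the experiments of Section 4.2, match pairs with $\bar\rho\le\delta$, and take $\delta_0=\varepsilon$ for $k\ge2$. The condition $\delta^3\ge g\varepsilon^2/k$ was used only to pay for the omitted experiments. Now $x\le d\le\sqrt{dT}$ for $k\ge2$. ∎

## 5. LOWER BOUNDS

THEOREM 2. *There is an absolute constant $c>0$ with the following property. Let $n\ge256b$, $T\ge n$ and $2\le\tau_0\le n$, and take the identity kernel with $M=\sqrt n$ and $d=n$. For every algorithm, even one that knows $\tau_0$, some population with $\tau\le\tau_0$ gives*

$$R_T\ge c\,p(b)\sqrt{T\big(n\min\{b,\,1+\sqrt{n\tau_0/T}\}+b\tau_0+b^2\big)}.$$

PROOF. We first make two reductions. It suffices to treat $p\equiv1$, because a learner who sees all $b$ responses can simulate the depth. Moreover, by summation by parts, the regret under $p$ is at least $p(b)$ times the regret under $p\equiv1$.

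It also suffices to build populations in which every subset has a spanning tree of weight $O(\tau_0)$. Indeed, multiplying $Y_t$ by one independent coin of constant bias $a$ scales distances and regret by $a$, and the new feedback can be simulated from the old.

Below, all coins are independent and are tossed afresh for each user.

*Step 1: a general construction.* Let $n/(4bT)\le\alpha\le1/4$. Put $N=\lceil16bT/n\rceil\le T/8$ and $\varepsilon=\sqrt{\alpha/N}/32\le\alpha$. Before play, each item is declared *good* independently with probability $b/n$. A good item has its own coin of bias $\alpha+\varepsilon$. For the other items there are two variants:

* (I) Each has its own coin of bias $\alpha$.
* (II) Each copies one of $K=\lceil64\alpha bN\rceil$ shared coins of bias $\alpha$, chosen uniformly before play.

Let $\mathcal A_s$ be the event that $s$ is shown more than $N$ times. We claim that

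$$|\Pr(\mathcal A_s\mid s\text{ good})-\Pr(\mathcal A_s\mid s\text{ not good})|\le1/16.\tag{10}$$

Condition on the assignments of all other items. Stop the process when $s$ is selected for the $(N+1)$-th time, before the feedback. Let $Q$ be its law when $s$ has its own coin of bias $\alpha$. The KL divergence from $Q$ to the law with $s$ good is at most $2N\varepsilon^2/\alpha$. By Pinsker's inequality, their total variation distance is at most $1/32$. This proves (10) for (I).

For (II), couple $Q$ with the law in which $s$ copies coin $j$. The two feedback laws agree in a round unless $s$ is shown together with another copy of $j$. In such a round they differ by at most $2\alpha$ in total variation. If $N_{sj}$ counts these rounds, the two processes differ with probability at most $2\alpha\,\mathbb E_QN_{sj}$. Now $\sum_jN_{sj}\le bN$, and $Q$ does not depend on $j$. The average over $j$ is thus at most $2\alpha bN/K\le1/32$, which proves (10).

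There are $bT$ displays in all, so $\sum_s\Pr(\mathcal A_s)\le n/16$. By (10), $\sum_s\Pr(\mathcal A_s\mid s\text{ good})\le n/8$. The expected number of displays of good items is therefore at most $b(N+T/8)\le bT/4$.

The number $Z$ of good items has mean $b$ and variance at most $b$. So $\mathbb E\min\{Z,b\}=b-\frac12\mathbb E|Z-b|\ge b/2$, and the average regret is at least $\varepsilon bT/4$. Assignments with $Z>8b$ have probability at most $1/8$ and contribute at most $\varepsilon bT/8$. Hence some assignment with $Z\le8b$ has

$$R_T\ge\varepsilon bT/8=\Omega\big(\sqrt{\alpha nbT}\big).\tag{11}$$

*Step 2: choosing $\alpha$.* Any subset can be spanned by joining copies at no cost and passing a path through one representative of each coin. This tree weighs at most twice the sum of the biases.

Use (II) with $\alpha_2=\frac14\min\{1,\sqrt{n\tau_0/T}/b\}$, which is admissible because $T\ge n$. The tree weight is

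$$O(K\alpha_2+b\alpha_2)=O(\alpha_2^2b^2T/n+b\alpha_2)=O(\tau_0).$$

By (11), $R_T^2=\Omega(nT\min\{b,\sqrt{n\tau_0/T}\})$.

Next let $\alpha_1=\tau_0/(4n)$. If $\alpha_1\ge\alpha_2$, use (I) with $\alpha_1$. Its tree weight is at most $\tau_0$, and (11) gives $R_T^2=\Omega(b\tau_0T)$. If $\alpha_1<\alpha_2$, this bound follows from the previous one.

*Step 3: the term $\sqrt{nT}$.* Let $b-1$ items be liked by everyone. The other $n'=n-b+1$ items, called *ordinary*, copy one fair coin. Call this population $Q_0$. In population $Q_s$, the ordinary item $s$ is also liked whenever an extra coin of bias $2\varepsilon$ succeeds, where $\varepsilon=\sqrt{n'/T}/10$. All spanning trees have minimum weight at most $2$.

Suppose that the regret $R^0$ under $Q_0$ is at most $\sqrt{n'T}/10$, since otherwise we are done. Let $n_s$ count the rounds in which $s$ is the only ordinary item shown. Let $n_s'$ count those in which it is shown with another ordinary item. A list with $j\ge2$ ordinary items has regret $(j-1)/2\ge j/4$ under $Q_0$. Hence $\sum_s\mathbb E_0n_s\le T$ and $\sum_s\mathbb E_0n_s'\le4R^0$.

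The two kinds of round contribute at most $4\varepsilon^2$ and $\frac12\ln\frac1{1-2\varepsilon}\le2\varepsilon$ to the KL divergence between the histories under $Q_0$ and $Q_s$. Averaged over $s$, the divergence is at most $(4\varepsilon^2T+8\varepsilon R^0)/n'\le0.12$. The average total variation distance is thus below $1/4$.

The average of $\mathbb E_0(n_s+n_s')$ is at most $1.4\,T/n'\le T/4$. So some $s$ is shown at most $T/2$ times in expectation under $Q_s$. The regret under that population is at least $\varepsilon T/2=\Omega(\sqrt{nT})$.

*Step 4: the term $b\sqrt T$.* Split the catalog into halves, each copying one coin. The biases are $1/2$ and $1/2+\varepsilon$ in either order, with $\varepsilon=1/(4\sqrt T)$. The histories under the two orders have KL divergence at most $8\varepsilon^2T=1/2$, and so total variation distance at most $1/2$. Every display costs $\varepsilon$ under exactly one order. The two regrets therefore sum to at least $\varepsilon bT/2=b\sqrt T/8$.

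The largest of the four bounds gives the theorem. ∎

The spanning tree term is not special to these constructions.

THEOREM 3. *Let $n\ge2$, and let $\bar\rho\le1$ be any metric on $\mathcal S$ whose minimum spanning tree has weight $\tau_1\ge256\,b\ln n$. Take the identity kernel with $M=\sqrt n$. For all sufficiently large $T$ and every algorithm, even one that knows $\bar\rho$, some population with $\rho\le\bar\rho$ gives $R_T=\Omega\big(p(b)\sqrt{b\tau_1T/\ln n}\big)$.*

PROOF. Again take $p\equiv1$. Let $\sigma_j$ be the largest minimum distance among $j$ items. Repeatedly joining a closest pair and deleting one of its items shows that

$$\mathrm{MST}(C)\le\sum_{j=2}^{|C|}\sigma_j.\tag{12}$$

So some $j$ has $j\sigma_j\ge\tau_1/\ln n$, and in particular $j\ge256b$. Choose $j$ *centers* that are pairwise at least $\sigma=\sigma_j$ apart. Place construction (I) on them, with $\alpha=\sigma/4$.

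The open balls of radius $\sigma/2$ around the centers are disjoint. For $s$ in the ball of center $o$, set $Y(s)=Y(o)\mathbf 1\{V\le1-2\bar\rho(s,o)/\sigma\}$, where each user has one independent uniform $V\in[0,1]$. Items outside the balls are never liked.

The biases are at most $\sigma/2$, so two items in one ball satisfy $\rho(s,s')\le|\bar\rho(s,o)-\bar\rho(s',o)|$. For other pairs, use $\rho(s,s')\le r(s)+r(s')$, where $r(s)\le\sigma/2-\bar\rho(s,o)$ inside a ball. In all cases the triangle inequality gives $\rho\le\bar\rho$.

For large $T$, the gap $\varepsilon$ is so small that every non-center has relevance at most $\alpha$. A list can then be replaced by the centers of the balls it meets, padded with other centers. This does not lower the expected reward, and the original feedback can be simulated. Apply (11) with $j$ in place of $n$. ∎

## 6. RESULTS AND DISCUSSION

**Effect of the list size.** In the setting of Theorem 2 with $p(b)$ bounded below, the two bounds determine the minimax regret up to logarithmic factors. Write $\tau$ for $\tau_0$, and let $b_1=\min\{nb_0/\tau,\sqrt{nb_0}\}$. Some of the following ranges may be empty.

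| List size | Total regret | Regret per slot scales as |
|---|---|---|
| $b\le b_0$ | $\sqrt{nbT}$ | $b^{-1/2}$ |
| $b_0\le b\le b_1$ | $\sqrt{nT}+(n^3\tau T)^{1/4}$ | $b^{-1}$ |
| $b_1\le b\le\tau$ | $\sqrt{b\tau T}$ | $b^{-1/2}$ |
| $b\ge\max\{b_1,\tau\}$ | $b\sqrt T$ | constant |

In the first range, too few pairs can be shown together to learn the distances. In the second, extra slots add no regret. In the third, the tree weight replaces the catalog size. In the last, the number of users limits learning.

**Value of knowing the similarity.** Once $T\ge d\tau$, the two bounds of Theorem 1 have the same order. At shorter horizons, knowing the distances helps polynomially. For $T=n$ and $b=\tau=\sqrt n$, the regret is $\tilde O(n)$ with that knowledge and $\Omega(n^{9/8})$ in the worst case without it.

**Populations with light trees.** If the items form $K$ clusters of diameter at most $\delta$, then $\tau\le K+d\delta$. As a second example, suppose that a user with hidden vector $z\in\mathbb R^v$, $v\ge2$, likes $s$ exactly when $\langle x_s,z\rangle>0$. Haussler [10] showed that a class of VC dimension $v$ has at most $e(v+1)(2e/\delta)^v$ members that are pairwise $\delta$ apart under any probability measure. Thus $\sigma_j=O(j^{-1/v})$, and (12) gives $\tau=O(d^{1-1/v})$. TWINRANK obtains this gain without knowing $v$ or the item vectors $x_s$.

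## 7. CONCLUSION

We have developed TWINRANK, which learns which items users treat alike and uses this to compare items cheaply. For i.i.d. users with a top-down scan and known position effects, its regret bound holds for every kernel and every correlation structure. For the identity kernel, under the conditions of Theorem 2 and with $p(b)$ bounded below, it is minimax optimal up to logarithmic factors in the catalog size, list size, tree weight and horizon. We have not proved optimality for each individual kernel or for rapidly decaying position effects. Observed contexts and scan depths that depend on clicks also remain open.
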